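# Social Sampling with Yes-or-No Answers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In social sampling, a pollster who knows a network estimates the fraction of nodes with some property by asking a few nodes about their friends. On a large $d$-regular network with near-optimal spectral gap, $\Theta(1/(d\epsilon^2))$ numerical answers give error $\epsilon$. We ask how much of this saving survives when each node is interviewed at most once and must choose among $M$ answers. Our tight bounds are for large $d$, error $\epsilon\le d^{-2/3}$, and networks that are large in terms of $d$ and $\epsilon$.

On every locally sparse $d$-regular network, including every one of girth at least $C\log(1/\epsilon)$, we prove that
$$\Omega\left(\frac{1}{d\epsilon^2}\Big(1+\frac{\log d}{M}\Big)\right)$$
respondents are needed, even if the respondents and the questions are chosen adaptively. The bound is tight on random regular graphs and on Ramanujan graphs of large girth. In contrast, we construct $d$-regular networks with overlapping friend circles on which $O(1/(d\epsilon^2))$ adaptive yes-or-no answers suffice. This is optimal even for unrestricted answers.

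**Keywords:** Polling, Social networks, Lower bounds

## 1. INTRODUCTION

A poll that asks people only about themselves needs about $1/\epsilon^2$ respondents to estimate a fraction within $\epsilon$. Dasgupta, Kumar, and Sivakumar [5] showed how to do better by asking people about their friends. Suppose the network is $d$-regular and the nontrivial eigenvalues of its normalized adjacency matrix are at most $\lambda$ in absolute value. Their Ideal estimator then needs $O(\lambda^2/\epsilon^2)$ respondents. On the best expanders $\lambda^2=O(1/d)$, so one interview does the work of about $d$.

The Ideal estimator asks for a number, whereas many surveys offer a short list of answers. The example that motivates [5] is expectation polling, in which a voter names the likely winner of an election. In the model of [5], each respondent on a regular network returns one bit, and [5, Lemma 10] asserts that $O(\lambda^2/\epsilon^2)$ respondents still suffice. That assertion is incorrect: on a regular network the estimator has the same distribution as a conventional poll (Fact 2). We determine how much of the claimed saving can be recovered by better questions and a better choice of respondents.

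**The framework.** The pollster knows the network but not the property, which is an arbitrary function $f:V\to\{0,1\}$. At each step she picks a node that has not yet been interviewed. She asks it any question about itself and its friends that has at most $M$ possible answers. Both choices may depend on everything she has heard. The limit of one question per node matters: without it, a respondent could spell out a rounded numerical answer using $O(1)$ bits on average.

**Heavy tails and mutual friends.** Two effects compete. The spectral gap bounds the variance of the fraction that a respondent sees, but this variance can be spread over $\log d$ scales, and one bit cannot attend to all of them. On the other hand, respondents are not independent samples. After an unusual answer, the pollster can seek out other nodes with some of the same friends and ask them for details. Which effect wins depends on the short cycles of the network.

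**Main results.** Let $d$ be large and $\epsilon\le d^{-2/3}$. Our first result (Theorem 14) is a lower bound of
$$\Omega\left(\frac{1}{d\epsilon^2}\Big(1+\frac{\log d}{M}\Big)\right) \tag{1}$$
respondents. It holds on every $d$-regular network in which each set of $k\le d^3/\epsilon^2$ nodes spans at most $5k/4$ edges. A simple estimator matches (1) when $\lambda=O(1/\sqrt d)$ and the network is large enough (Corollary 15). On large random regular graphs and on Ramanujan graphs of large girth, the best yes-or-no poll therefore saves a factor $\Theta(d/\log d)$. The full saving requires a list of $\Theta(\log d)$ answers. In particular, no yes-or-no poll has the guarantee claimed in [5, Lemma 10].

Our second result (Theorem 7) shows that the sparsity hypothesis cannot be dropped. For every $d\ge128$ we construct arbitrarily large $d$-regular networks on which $O(1/(d\epsilon^2))$ yes-or-no answers suffice, provided $\epsilon\le d^{-2/3}$ and $n\ge C_d/\epsilon^4$. Each friend circle in these networks splits recursively into smaller circles, and the smaller circles are shared by more people. Thus random regular graphs, which are optimal up to a constant for numerical answers, are a factor $\Theta(\log d)$ from optimal for yes-or-no answers.

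## 2. RELATED WORK

Sampling the neighborhoods of an expander goes back to Goldreich and Wigderson [7]. Its development for social networks [5] was prompted by the study of expectation polls by Rothschild and Wolfers [16]. Nettasinghe and Krishnamurthy [14] use the friendship paradox to select respondents who report fractions. These works analyze particular estimators. The classical sampling lower bound [4] gives $\Omega(1/(d\epsilon^2))$ here and is insensitive to the length of the answers.

The closest work is that of Lau and Scarlett [10, 11] on estimating a mean from one bit per independent sample. They show that a bound on the variance alone entails a logarithmic loss. For $M=2$, our Theorem 4 is essentially an instance of their upper bound, and the idea of a hard distribution that spreads its variance over many scales comes from that setting. Their lower bound does not transfer to a known network, where the pollster chooses among overlapping views of one function. Indeed, Theorem 7 gives networks on which the loss disappears. Our lower bound has to realize the hard distribution on a given graph and control the dependence that the pollster can create.

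Barnes, Han, and Özgür [2] bound the Fisher information of quantized independent samples. We combine this approach with the missing-information identity of Louis [12]. Our construction is a polynomial in a random lift, as in O'Donnell and Wu [15]. Its analysis uses the theorem of Bordenave and Collins [3] and the path decomposition behind Haagerup's inequality [9].

## 3. ALGORITHMS

### 3.1 Notation

Let $G=(V,E)$ be a simple $d$-regular graph with $n$ nodes and adjacency matrix $A$. Let $N(u)$ be the set of neighbors of $u$. For $f:V\to\{0,1\}$, write
$$\bar f=\frac1n\sum_v f(v),\qquad X_u=\frac1d\sum_{v\in N(u)}f(v).$$

An *$M$-ary poll*, for $M\ge2$, repeatedly picks a new node $u$ and a function $g:\{0,1\}^{\{u\}\cup N(u)}\to[M]$, and learns the value of $g$ on $f$. It may be adaptive and randomized. Any coins tossed by a respondent may be regarded as the pollster's. The poll is *$\epsilon$-accurate* if its output satisfies $\Pr[|\hat f-\bar f|\le\epsilon]\ge2/3$ for every $f$. Let $Q_M(G,\epsilon)$ be the least $q$ such that some $\epsilon$-accurate $M$-ary poll always uses at most $q$ respondents.

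Logarithms are natural unless a base is shown, and implied constants are absolute.

FACT 1. *If $\epsilon\le1/8$ and $n\ge100/\epsilon^2$, then $Q_M(G,\epsilon)=\Omega(1/(d\epsilon^2))$ for every $M$.*

PROOF. An accurate poll distinguishes, with constant advantage, independent bits of mean $1/2+2\epsilon$ from independent bits of mean $1/2-2\epsilon$. It can be simulated by reading $q(d+1)$ bits, each of which contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence. □

On a regular graph, the Expec estimator [5, Algorithm 4] draws uniform nodes $u$, receives from each a bit of mean $X_u$, and averages these bits. Since $\mathrm E[X_u]=\bar f$, we have the following.

FACT 2. *On a regular graph, the answers given to* Expec *are independent bits of mean $\bar f$.*

### 3.2 Estimating size with $M$ answers

We first locate $\bar f$ roughly.

LEMMA 3. *Let $X\in[0,1]$ have mean $\bar f$ and variance at most $\lambda^2$, where $0<\lambda\le1$. One yes-or-no question about each of $O(\log^2(2/\lambda))$ independent copies of $X$ yields $\mu\in[0,1]$ with $|\mu-\bar f|\le3\lambda$, with probability at least $0.99$.*

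PROOF. Bisect $[0,1]$ a total of $\lceil\log_2(1/\lambda)\rceil$ times. At each step ask $O(\log(2/\lambda))$ copies whether $X$ exceeds the midpoint, and follow the majority. If the midpoint is more than $2\lambda$ from $\bar f$, each answer points toward $\bar f$ with probability at least $3/4$, by the Chebyshev inequality. Hence, with probability $0.99$, every interval is within distance $2\lambda$ of $\bar f$. The last interval has length at most $\lambda$. □

Let $\Lambda=\{\pm2^j\lambda:0\le j\le\lceil\log_2(1/\lambda)\rceil\}$ and $M'=\min(M-1,|\Lambda|)$.

**Algorithm 1** Multiple-choice estimator.

> **Require:** Graph $G$, center $\mu$, sample size $r$.
>
> Repeat the following $r$ times.
> 1. Draw a uniform node $u$ and a uniform list of $M'$ elements of $\Lambda$.
> 2. Let $Y$ be $X_u-\mu$, rounded without bias to an adjacent point of $\Lambda\cup\{0\}$.
> 3. Ask $u$ which element of the list, if any, equals $Y$.
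> 4. Record $|\Lambda|Y/M'$ if $Y$ is on the list, and $0$ otherwise.
>
> Return $\mu$ plus the average of the recorded values.

THEOREM 4. *Suppose $A/d$ has norm at most $\lambda\in(0,1]$ on the vectors that sum to zero. There is*
$$q=O\left(\frac{\lambda^2}{\epsilon^2}\Big(1+\frac{\log(2/\lambda)}{M}\Big)+\log^2\frac2\lambda\right)$$
*such that $Q_M(G,\epsilon)\le q$ whenever $n\ge100q^2$.*

PROOF. For uniform $u$, the variable $X_u$ has mean $\bar f$ and variance at most $\lambda^2$. Obtain $\mu$ from Lemma 3. If that step succeeds, then $\mathrm E[Y^2]\le\lambda^2+4\mathrm E[(X_u-\mu)^2]\le41\lambda^2$. Each recorded value has mean $\bar f-\mu$ and second moment at most $41\lambda^2|\Lambda|/M'$. The Chebyshev inequality gives the bound. Some node is drawn twice with probability at most $0.01$, and in that case we abort. □

### 3.3 A network on which one bit suffices

Fix $k\ge2$ and put $\Delta=4^k$. Start with a complete binary tree with levels $0,\dots,k-1$. Put two parallel arcs from each internal vertex to each of its children, and four parallel arcs from each leaf to the root. Call this directed multigraph $T$.

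A *$t$-lift* of $T$ replaces each vertex by $t$ copies and each arc by a perfect matching between the corresponding copies. Let $V_i$ be the set of copies of the vertices at level $i$, so $|V_i|=2^it$ for $i<k$. Put $V_k=V_0$. Every out-degree is $4$. The in-degree is $2$ in $V_1,\dots,V_{k-1}$ and $2^{k+1}$ in $V_k$.

Let $P_i$ be the $V_i\times V_k$ matrix that counts directed paths of length $k-i$. Its row sums are $w_i=4^{k-i}$.

LEMMA 5. *For all sufficiently large $t$, some $t$-lift has no undirected cycle of length at most $4k$ and satisfies*
$$\|P_i y\|\le5\sqrt{2^iw_i}\,\|y\|$$
*for all $i<k$ and all $y$ that sum to zero.*

PROOF. Choose the matchings independently and uniformly. We use two published results.

First, in a random lift of a fixed connected loopless multigraph of minimum degree at least three, the numbers of cycles of fixed lengths converge to independent Poisson variables [8]. So the girth condition holds with probability bounded away from zero.

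Second, take a fixed noncommutative polynomial with matrix coefficients. Evaluate it at independent uniform permutation matrices, restricted to the vectors that sum to zero. Its norm converges in probability to its norm at the generators of the free group, acting by the regular representation [3].

Each $P_i$ is such a polynomial. Its limit counts directed paths in the lift of $T$ by the free group, which is a forest with the same in-degrees and out-degrees. It suffices to bound the norm there by $4.5\sqrt{2^iw_i}$.

Root every tree of the forest. Write $P_i=\sum_{m=i}^kP_{i,m}$, where $P_{i,m}$ counts the paths $x_i\to\dots\to x_k$ whose vertex closest to the root is $x_m$. This vertex is the $(m-i)$th ancestor of $x_i$ and the $(k-m)$th ancestor of $x_k$, so either endpoint determines it. Hence $P_{i,m}$ is a direct sum of $0/1$ matrices, one for each choice of $x_m$.

For $m<k$, each of these has at most $2^{m-i}$ nonzero rows and $4^{k-m}$ nonzero columns. For $m=k$, each has at most $2^{2k-i}=2^iw_i$ nonzero rows and one column. Therefore
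$$\|P_i\|\le\sqrt{w_i}\sum_{j\ge0}2^{-j/2}+\sqrt{2^iw_i}\le4.5\sqrt{2^iw_i}.\qquad\square$$

Fix such a lift. The network $G$ has node set $V_0\times[4]$. Join $(u,a)$ to $(v,b)$ if the lift has a directed path of length $k$ from $u$ to $v$ or from $v$ to $u$. Each vertex of $V_0$ starts $\Delta$ such paths and ends $\Delta$ of them. By the girth condition, $G$ is simple and $8\Delta$-regular.

Put $F(v)=\frac14\sum_af(v,a)$. Given a center $\mu\in[0,1]$ and $x\in V_i$, define
$$\delta_x=\sum_vP_i(x,v)\,(F(v)-\mu).$$
For $i<k$, this is the sum of $\delta_y$ over the four out-neighbors $y\in V_{i+1}$ of $x$. The level of a vertex of $V_0=V_k$ will be clear from the context.

Fix a starting vertex $u\in V_0$, and let $x$ be reached from $u$ by a directed path of length $i\le k$. For $i=0$, the *witnesses* of $x$ are the four nodes $(u,a)$. For $i\ge1$, they are the nodes $(u',a)$ such that $u'$ reaches $x$ by a directed path of length $i$ with a different last arc. There are at least $2^{i+1}\ge2i+2$ witnesses, and each can compute $\delta_x$ from the values of its neighbors.

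Going forward from $u$ to $x$ and then backward to $u'$ is a non-backtracking walk of length at most $2k$. By the girth condition, different such walks have different endpoints. So different choices of $x$ have disjoint sets of witnesses.

**Algorithm 2** Read$(x,i)$.

> **Require:** A vertex $x\in V_i$ reached from $u$, center $\mu$.
>
> 1. Draw $\omega$ uniformly from $[0,1)$. The *message* is OVERFLOW if $|\delta_x|>4^i\sqrt{w_i}$, and is $\lfloor\delta_x/\sqrt{w_i}+\omega\rfloor$ otherwise.
> 2. Ask $2i+2$ witnesses of $x$ for one bit of the message each.
> 3. If the message is an integer $j$, return $j\sqrt{w_i}$.
> 4. Otherwise return the sum of Read$(y,i+1)$ over the out-neighbors $y$ of $x$.

There are at most $2\cdot4^i+2\le2^{2i+2}$ messages, so the bits suffice. No overflow occurs at level $k$, where $|\delta_x|\le1$.

LEMMA 6. *Let $u$ be uniform in $V_0$. Then $(P_0F)_u/\Delta$ has mean $\bar f$ and variance at most $7/\Delta$. If $|\mu-\bar f|\le9/\sqrt\Delta$, then $\mu+\mathrm{Read}(u,0)/\Delta$ has mean $\bar f$ and variance at most $8/\Delta$, and uses $O(1)$ respondents in expectation.*

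PROOF. We have $\|F-\bar f\|^2\le t/4$. For $i<k$ and uniform $x\in V_i$, Lemma 5 gives
$$\mathrm E\big[(P_i(F-\bar f))_x^2\big]\le7w_i. \tag{2}$$
All column sums of $P_0$ equal $\Delta$, so the first claim follows.

Given $u$, the calls that overflow are determined. The remaining calls round independently and without bias, and their values of $w_i$ sum to $\Delta$. So Read$(u,0)$ has conditional mean $\delta_u$ and conditional variance at most $\Delta/4$. This gives the stated mean and variance.

For the cost, (2) implies $\mathrm E[\delta_x^2]\le14w_i+162w_i^2/\Delta\le176w_i$. Hence a uniform $x\in V_i$ overflows with probability at most $176/16^i$. A uniform directed path of length $i$ from $u$ ends at a uniform vertex of $V_i$. The expected number of calls at level $i+1$ is therefore at most $4\cdot4^i\cdot176/16^i$. Each uses $2i+4$ respondents, and the sum over $i$ is $O(1)$. □

THEOREM 7. *For every $d\ge128$ there are a constant $C_d$ and arbitrarily large $d$-regular graphs $G$ such that*
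$$Q_2(G,\epsilon)=\Theta\Big(\frac1{d\epsilon^2}\Big)$$
*whenever $\epsilon\le d^{-2/3}$ and $n\ge C_d/\epsilon^4$.*

PROOF. Choose $k$ with $8\Delta\le d<32\Delta$ and construct $G$ as above. Raise its degree to $d$ by adding perfect matchings of the complement. These exist by Dirac's theorem, since $n$ is even and large. The poll ignores the added edges.

Apply Lemma 3 to $(P_0F)_u/\Delta$ with $\lambda=3/\sqrt\Delta$, putting each question to $(u,1)$. This uses $O(\log^2d)=O(1/(d\epsilon^2))$ respondents. Then average $\lceil800/(\Delta\epsilon^2)\rceil$ independent estimates from Lemma 6. Given a good center, the error exceeds $\epsilon$ with probability at most $0.01$. By the Markov inequality, a budget of $O(1/(d\epsilon^2))$ respondents is exceeded with probability at most $0.01$.

A node can be needed twice only if two starting vertices are within distance $4k$ in the lift. For a suitable $C_d$, this has probability at most $0.01$. We abort if it happens or if the budget runs out. The total failure probability is at most $0.04$. The lower bound is Fact 1. □

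When $d=8\Delta$, Lemma 5 also shows that $G$ has $\lambda\le15/\sqrt d$.

## 4. LOWER BOUND

Call a graph *$K$-sparse* if every set of $k\le K$ nodes spans at most $5k/4$ edges. A graph of average degree $\bar d\ge2$ and girth $g$ has at least $(\bar d-1)^{g/2-1}$ nodes [1]. Hence girth at least $4\log_2K+4$ implies $K$-sparsity.

Until the end of the proof of Theorem 14, $d$ exceeds a large absolute constant, $\epsilon\le d^{-2/3}$, and $G$ is $d$-regular and $K$-sparse with $K=d^3/\epsilon^2$. In particular $n>K$.

Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. An edge is counted only if it lies within $X\cup Y$, and is counted twice only if it lies within $X\cap Y$. So, whenever $|X\cup Y|\le K$,
$$e(X,Y)\le\tfrac54(|X|+|Y|). \tag{3}$$

### 4.1 A hard distribution

Each node will exert a hidden random *push* on its friends. Put
$$L=\lfloor0.01\log_2d\rfloor,\qquad h=d^{-0.49},\qquad H=dh^2=d^{0.02}.$$
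Let $p_0$ give probability $4^{-j}$ to each of $\pm2^j/\sqrt{dL}$, for $1\le j\le L$, and the remaining probability to $0$. Under $p_0$ we have $|z|\le h$ and $\mathrm E_0[z^2]=2/d$. Thus $\sigma^2=\mathrm E_0[\sin^2z]$ lies in $[1/d,2/d]$.

For $|\theta|\le24\epsilon$, define
$$p_\theta(z)=\Big(1+\frac{\theta\sin z}{\sigma^2}\Big)p_0(z),\qquad s(z)=\partial_\theta\log p_\theta(z)=\frac{\sin z}{\sigma^2+\theta\sin z}.$$
Since $|\theta\sin z|\le\sigma^2/2$, this is a probability distribution, and
$$|s(z)|\le2d|z|\le2H/h,\qquad zs(z)\ge dz^2/6,\qquad \partial_\theta s=-s^2.$$
Also $\mathrm E_\theta[s]=0$ and $\mathrm E_\theta[zs]=\mathrm E_0[z\sin z]/\sigma^2=1+O(h^2)$.

A push has Fisher information of order $d$. A single event captures only an $O(1/L)$ share of it.

LEMMA 8. *If $0\le\ell\le1$ and $\pi=\mathrm E_\theta[\ell(z)]$, then $|\mathrm E_\theta[s\ell]|\le8\sqrt{d\pi/L}$.*

PROOF. Summing a geometric series gives $\Pr_0[|z|\ge y]\le8/(3dLy^2)$. Hence $\Pr_\theta[|s|\ge y]\le16d/(Ly^2)$, and
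$$\mathrm E_\theta[|s|\ell]\le\int_0^\infty\min\Big(\pi,\frac{16d}{Ly^2}\Big)dy=8\sqrt{d\pi/L}.\qquad\square$$

Let $\varphi=\mathrm E_\theta[e^{iz}]=\mathrm E_0[\cos z]+i\theta$. Then $1-1/d\le|\varphi|\le1$ and $|\varphi-1|\le h$. Draw pushes $z_u\sim p_\theta$ independently for all $u\in V$. Given the pushes, draw the signs $\xi_v=2f(v)-1$ independently, with
$$\mathrm E[\xi_v\mid z]=\frac16\,\mathrm{Im}\Big(\varphi^{1-d}\exp\Big(i\sum_{u\in N(v)}z_u\Big)\Big). \tag{4}$$
The right side has absolute value at most $e/6<1/2$.

Two properties motivate this definition. The mean $\mathrm E[f(v)]=1/2+\theta/12$ moves with $\theta$. Yet for $u\in N(v)$, the conditional mean $\mathrm E[\xi_v\mid z_u]=\frac16\sin z_u$ does not depend on $\theta$.

### 4.2 What the poll sees

Fix a deterministic $M$-ary poll with exactly $q\le1/\epsilon^2$ respondents. For a run with respondent set $S$, we use the following terms.

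- A node is *seen* if it belongs to $S$ or has a neighbor in $S$.
- The set $U$ of *active* nodes consists of $S$ and all nodes with at least two seen neighbors. Put $k_v=|N(v)\cap U|$.
- The set $B$ of *public* nodes consists of $S$ and all seen nodes with $k_v\ge2$.
- A *hub* is a public node with $k_v>d^{0.9}$.
- The set $R$ consists of the active nodes that have at most $d^{0.1}$ public neighbors and at most one neighboring hub.

LEMMA 9. *In every run, $\sum_{v\in B}k_v\le40q$ and $|U|,|B|\le21q$. There are $O(q/d^{0.9})$ hubs, and $|U\setminus R|=O(q/d^{0.1})$.*

PROOF. All these nodes are within distance two of $S$, so (3) applies. Let $e=e(U,B)=\sum_{v\in B}k_v$. A node of $B\setminus S$ has at least two active neighbors, and at least one of them is in $S$. A node of $U\setminus S$ has at least two seen neighbors, and all of these are public. Hence
$$e\ge2|B\setminus S|,\qquad e\ge|B\setminus S|+2|U\setminus S|.$$
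These give $|U|+|B|\le2q+3e/4$. By (3), $e\le5q/2+15e/16$, so $e\le40q$. The bounds on $|U|$, on $|B|$, and on the number of hubs follow.

At most $40q/d^{0.1}$ active nodes have more than $d^{0.1}$ public neighbors. Let $Y$ be the set of hubs and $X$ the set of active nodes with at least two neighbors in $Y$. Then $2|X|\le\frac54(|X|+|Y|)$, so $|X|\le\frac53|Y|$. □

At the end of the run we reveal $f$ on $B$. The *record* $\tau$ consists of the answers and these revealed values. It determines all the sets above.

LEMMA 10. *For every possible record $\tau$ there are functions $0\le\ell_u\le1$, not depending on $\theta$ and equal to $1$ for $u\notin S$, such that*
$$\Pr_\theta[\tau]=2^{-|B|}\sum_{(z_u)_{u\in U}}e^{\Phi(\theta,z)}\prod_{u\in U}p_\theta(z_u)\ell_u(z_u), \tag{5}$$
*where*
$$\Phi=\sum_{v\in B}\log\Big(1+\frac{\xi_v}6\,\mathrm{Im}\,e^{\zeta_v}\Big),\qquad \zeta_v=(1-k_v)\log\varphi+i\sum_{u\in N(v)\cap U}z_u.$$

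PROOF. Fix the respondents and questions specified by $\tau$. An inactive node has at most one seen neighbor. So, given the active pushes, the seen signs are independent, and by (4) they have means $\frac16\mathrm{Im}\,e^{\zeta_v}$.

A seen node outside $B$ has exactly one active neighbor $u$, which is a respondent. Its sign has mean $\frac16\sin z_u$ and enters only the question put to $u$. Let $\ell_u(z_u)$ be the probability, over these signs and with the public signs fixed, that $u$ gives the recorded answer. □

Each summand of $\Phi$ is a smooth function of $\zeta_v\in\mathbb C\cong\mathbb R^2$. Since $\mathrm{Re}\,\zeta_v\le1$, its derivatives of order at most three are $O(1)$.

From now on fix $\theta$. Write $s_u=s(z_u)$, write $\partial_u$ for $\partial/\partial z_u$, use a dot for $\partial/\partial\theta$, and let $\langle\cdot\rangle$ denote expectation given $\tau$. Define
$$\pi_u=\mathrm E_\theta[\ell_u],\qquad m_u=\mathrm E_\theta[s\ell_u]/\pi_u,$$
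where these expectations are over one fresh push. Thus $m_u=0$ for $u\notin S$.

Put $\eta=hd^{0.1}=d^{-0.39}$. For $u\in R$, changing $z_u$ changes $\Phi$ by $O(\eta)$.

### 4.3 Bounding the information

Let $I(\theta)$ be the Fisher information of $\tau$. We first bound what the answers reveal about the respondents' own pushes.

LEMMA 11. $\mathrm E\big[\sum_{u\in R}m_u^2\big]\le128\,qdM/L$.

PROOF. Lemma 8 gives $m_u^2\le64d/(L\pi_u)$. Fix a step $j$ and an answer $a\in[M]$. Modify the poll so that it picks the same $j$th respondent $u_j$, but asks the constant question with answer $a$.

Let $\tau$ be a record of the original poll whose $j$th answer is $a$. Its probability $\Pr'_\theta[\tau]$ under the modified poll is (5) with $\ell_{u_j}$ replaced by $1$. If $u_j\in R$, then $e^\Phi$ varies by a factor of at most two with $z_{u_j}$. So $\Pr_\theta[\tau]\le2\pi_{u_j}\Pr'_\theta[\tau]$.

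Divide by $\pi_{u_j}$ and sum over these records, and then over $a$. This gives $\mathrm E[\mathbf 1\{u_j\in R\}/\pi_{u_j}]\le2M$. Now sum over $j$. □

Next we account for the dependence between respondents. For $u\in R$ and $v\in B$, define
$$a_u=\langle s_uz_u\rangle-\langle s_u\rangle\langle z_u\rangle=O(H),\qquad b_v=\sum_{u\in N(v)\cap R}a_u-k_v.$$

LEMMA 12. $I(\theta)=O\Big(\mathrm E\big[\sum_{u\in R}m_u^2\big]+\mathrm E\big[\sum_{v\in B}b_v^2\big]+qd^{0.92}\Big)$.

PROOF. The set of possible records is finite and does not depend on $\theta$. So $I(\theta)$ is the expectation of $J(\tau)=-\partial_\theta^2\log\Pr_\theta[\tau]$. Fix $\tau$ and put $W=\sum_{u\in U}s_u+\dot\Phi$. Differentiating (5) twice gives
$$J(\tau)=\Big\langle\sum_{u\in U}s_u^2-\ddot\Phi\Big\rangle-\mathrm{var}(W\mid\tau). \tag{6}$$
We bound the variance from below.

*Resampling one push.* For $u\in R$, let $\mathrm E_u$ and $\mathrm{cov}_u$ refer to the law of $z_u$ given $\tau$ and the other active pushes. This law is proportional to $p_\theta\ell_ue^\Phi$. The same formula defines it for all values of the other pushes in $[-h,h]$.

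It has density $1+O(\eta)$ with respect to $p_\theta\ell_u/\pi_u$. By averaging, so does the law of $z_u$ given $\tau$ alone. Hence
$$\mathrm E_u[s_u]=m_u+O(d^{0.12}),\quad \langle s_u\rangle=m_u+O(d^{0.12}),\quad \mathrm{cov}_u(s_u,z_u)=a_u+O(H\eta). \tag{7}$$

Let $Y=\sum_{u\in R}(s_u-\mathrm E_u[s_u])$. Since $\langle Y\rangle=0$ and $\mathrm{var}(W-Y\mid\tau)\ge0$,
$$\mathrm{var}(W\mid\tau)\ge\langle Y(2W-Y)\rangle=\sum_{u\in R}\big\langle\mathrm{cov}_u(s_u,2W-Y)\big\rangle.$$
Up to terms that do not involve $z_u$, the function $2W-Y$ equals $s_u+2\dot\Phi+\sum_{u'\in R\setminus\{u\}}\mathrm E_{u'}[s_{u'}]$. Substituting in (6), we obtain
$$J(\tau)\le\sum_{u\in U\setminus R}\langle s_u^2\rangle+\sum_{u\in R}\big\langle(\mathrm E_u[s_u])^2\big\rangle-\langle\Xi\rangle, \tag{8}$$
where
$$\Xi=\ddot\Phi+2\sum_{u\in R}\mathrm{cov}_u(s_u,\dot\Phi)+\sum_{\substack{u,u'\in R\\u\ne u'}}\mathrm{cov}_u\big(s_u,\mathrm E_{u'}[s_{u'}]\big).$$
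By Lemma 9 and (7), the two sums in (8) total $O(\sum_{u\in R}m_u^2+qd^{0.92})$. It remains to bound $\Xi$.

*Replacing covariances by derivatives.* Suppose that a function $g$ of $z_u\in[-h,h]$ has derivative $\gamma+O(\eta\beta)$ throughout, where $\gamma=O(\beta)$ is a constant. Then $g-\gamma z_u$ varies by $O(h\eta\beta)$. By (7) and $|s_u|\le2H/h$,
$$\mathrm{cov}_u(s_u,g)=a_u\gamma+O(H\eta\beta). \tag{9}$$

Fix a point $z$. Both $\partial_u\dot\Phi$ and $\partial_u^2\dot\Phi$ are $O(\kappa_u)$, where $\kappa_u=\sum_{v\in N(u)\cap B}k_v$. So (9) gives
$$\mathrm{cov}_u(s_u,\dot\Phi)=a_u\,\partial_u\dot\Phi(z)+O(H\eta\kappa_u).$$

Let $n_{uu'}$ be the number of common public neighbors of $u\ne u'$, and let $\gamma=\partial_u\partial_{u'}\Phi(z)=O(n_{uu'})$. Changing $z_u$ and $z_{u'}$ changes this derivative by $O(hn_{uu'})$. Applying (9) at $u'$ gives, for every value of $z_u$,
$$\partial_u\mathrm E_{u'}[s_{u'}]=\mathrm{cov}_{u'}(s_{u'},\partial_u\Phi)=a_{u'}\gamma+O(H\eta n_{uu'}).$$
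Applying (9) again, at $u$ and with $\beta=Hn_{uu'}$, gives
$$\mathrm{cov}_u\big(s_u,\mathrm E_{u'}[s_{u'}]\big)=a_ua_{u'}\,\partial_u\partial_{u'}\Phi(z)+O(H^2\eta n_{uu'}).$$

Both $\sum\kappa_u$ and $\sum n_{uu'}$ are at most $\sum_{v\in B}k_v^2\le40qd$. The missing diagonal terms $a_u^2\partial_u^2\Phi$ total $O(qH^2)$. Let $\mathcal D=\partial_\theta+\sum_{u\in R}a_u\partial_u$, with the coefficients $a_u$ held constant. We have shown that
$$\Xi=\mathcal D^2\Phi+O(qd^{0.65}).$$

Finally,
$$\mathcal D\zeta_v=i\sum_{u\in N(v)\cap R}a_u+\frac{i(1-k_v)}{\varphi}=ib_v+O(1+hk_v),\qquad \mathcal D^2\zeta_v=O(1+k_v).$$
Since $h^2k_v^2\le Hk_v$, the chain rule gives $|\mathcal D^2\Phi|=O(\sum_{v\in B}b_v^2+qH)$. □

The trivial bound $b_v=O(Hk_v)$ is too weak when the pollster interviews many friends of one node. In that case the two terms of $b_v$ nearly cancel.

LEMMA 13. $\mathrm E\big[\sum_{v\in B}b_v^2\big]=O\Big(\mathrm E\big[\sum_{u\in R}m_u^2\big]+qd^{0.94}\Big)$.

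PROOF. The public nodes that are not hubs contribute $O(H^2d^{0.9}\sum_{v\in B}k_v)=O(qd^{0.94})$.

For any node $v$, put $\Gamma_v=\sum_{u\in N(v)}(s_uz_u-1)$, and call $v$ *bad* if $|\Gamma_v|>d^{0.6}$. The summands are independent, are bounded by $O(H)$, and have mean $O(h^2)$. By the Hoeffding inequality, $v$ is bad with probability at most $\exp(-\Omega(d^{0.16}))$.

Say that the poll *approaches* $v$ if it picks a respondent within distance three of $v$. Until then, no answer depends on the pushes in $N(v)$. So the event that $v$ is approached is independent of the event that $v$ is bad. Every hub is approached, and at most $qd^3$ nodes are approached. The expected number of bad hubs is therefore at most $q/d^3$.

Now fix $\tau$ and a hub $v$. Let $r_v$ be the number of its neighbors in $U\setminus R$. If $u\in N(v)$ is inactive, then $v$ is its only seen neighbor. Given all the other pushes, $z_u$ then affects the probability of $\tau$ by a factor $1+O(h)$, so $\langle s_uz_u\rangle=1+O(Hh)$. It follows that
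$$b_v=\langle\Gamma_v\rangle-\sum_{u\in N(v)\cap R}\langle s_u\rangle\langle z_u\rangle+O(Hr_v+dHh).$$

By the Cauchy–Schwarz inequality, the square of the middle term is at most
$$\Big(\sum_{u\in N(v)\cap R}\langle s_u\rangle^2\Big)\Big\langle\sum_{u\in N(v)}z_u^2\Big\rangle.$$
Unless $v$ is bad, we have $\Gamma_v^2\le d^{1.2}$ and $\sum_{u\in N(v)}z_u^2\le6(d+\Gamma_v)/d\le12$. When $v$ is bad, we use $|z_u|\le h$ and $|s_u|\le2H/h$. This gives
$$b_v^2=O\Big(\sum_{u\in N(v)\cap R}\langle s_u\rangle^2+d^{1.2}+H^2d\,r_v+d^3\Pr[v\text{ is bad}\mid\tau]\Big).$$

Sum over the hubs. Each $u\in R$ is adjacent to at most one hub, so by (7) the first terms total $O(\sum_{u\in R}m_u^2+qd^{0.24})$. The second terms total $O(qd^{0.3})$. By (3) and Lemma 9, $\sum r_v=O(q/d^{0.1})$, so the third terms total $O(qd^{0.94})$. The last terms total $O(q)$ in expectation. □

### 4.4 The number of respondents

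THEOREM 14. *There are absolute constants $c>0$ and $d_0$ with the following property. If $d\ge d_0$, $\epsilon\le d^{-2/3}$, and $G$ is $d$-regular and $(d^3/\epsilon^2)$-sparse, then for every $M\ge2$,*
$$Q_M(G,\epsilon)\ge\frac{c}{d\epsilon^2}\Big(1+\frac{\log d}{M}\Big).$$

PROOF. Take an $\epsilon$-accurate poll with at most $q$ respondents. We may assume that $q\le1/\epsilon^2$ and that every run uses exactly $q$ respondents.

Under (4), the values at two distinct nodes are independent unless the nodes have a common neighbor. So $\mathrm{var}(\bar f)\le d^2/(4n)\le\epsilon^2/(4d)$. At $\theta=\pm24\epsilon$ we have $\mathrm E[\bar f]=1/2\pm2\epsilon$. The event $\mathcal A=\{\hat f>1/2\}$ therefore has probability at least $0.6$ at $\theta=24\epsilon$ and at most $0.4$ at $\theta=-24\epsilon$. Fix the pollster's coins so that these probabilities still differ by at least $0.2$.

The event $\mathcal A$ is determined by $\tau$. By the Cauchy–Schwarz inequality, $|\partial_\theta\Pr_\theta[\mathcal A]|\le\sqrt{I(\theta)}$. Hence $I(\theta)\ge(240\epsilon)^{-2}$ for some $|\theta|\le24\epsilon$. On the other hand, Lemmas 11–13 give
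$$I(\theta)=O(qdM/L+qd^{0.94})=O(qdM/\log d).$$
Thus $q=\Omega(\log d/(Md\epsilon^2))$. Fact 1 supplies the other term. □

COROLLARY 15. *Let $d$ be sufficiently large and $\epsilon\le d^{-2/3}$. Let $G$ be $d$-regular and $\epsilon^{-7}$-sparse, with $\lambda\le3/\sqrt d$. Then, for every $M\ge2$,*
$$Q_M(G,\epsilon)=\Theta\left(\frac1{d\epsilon^2}\Big(1+\frac{\log d}{M}\Big)\right).$$

PROOF. Theorem 14 applies because $d^3/\epsilon^2\le\epsilon^{-7}$. Theorem 4 applies with $\lambda=3/\sqrt d$ because $n>\epsilon^{-7}$. Its additive term is absorbed, since $1/(d\epsilon^2)\ge d^{1/3}$. □

For fixed $d$ and $\epsilon$ in this range, the hypotheses hold for a random $d$-regular graph with probability tending to one as $n\to\infty$ [6, 17]. They also hold for all sufficiently large non-bipartite Ramanujan graphs of Lubotzky, Phillips, and Sarnak [13] of that degree, since their girth tends to infinity.

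## 5. CONCLUSIONS

On large, locally sparse networks with near-optimal spectral gap, and for $\epsilon\le d^{-2/3}$, restricting social sampling to yes-or-no answers costs a factor $\Theta(\log d)$. On the networks of Theorem 7 it costs only a constant. Both kinds of network can have $\lambda=O(1/\sqrt d)$, so the order of the second eigenvalue does not determine the cost of a poll with short answers.

The bounds are asymptotic in $d$, and we have not optimized the constants. The poll of Theorem 7 relies on follow-up interviews. We do not know whether some large $d$-regular network gives the full saving with yes-or-no answers from respondents who are all chosen in advance.
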